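# Distributionally Robust Average-Reward Reinforcement Learning: Horizon-Free Guarantees without Communication Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy learning from a generative model in distributionally robust average-reward MDPs with $S$ states and $A$ actions. Existing guarantees for divergence balls restrict the chain structure. They also scale with a mixing time or bias span, which can be exponential in $S$. We show that robustness can replace these assumptions. Take any finite MDP, any Kullback–Leibler or $f_k$ radius $\delta>0$, and either SA- or S-rectangularity. Then $\widetilde O(SA(p_\wedge^{-1}+\delta^{-1})\varepsilon^{-2})$ samples yield a policy whose robust gain is at least the optimal gain at radius $(1+\varepsilon)\delta$, minus $\varepsilon$. Here $p_\wedge$ is the smallest positive nominal transition probability. On every instance, the policy is therefore $O(\varepsilon)$-optimal on average over radii in $[\delta,2\delta]$. We prove a lower bound that matches this rate up to logarithms under SA-rectangularity, and up to a further factor of at most $A$ under S-rectangularity. When a bias function of span $H$ exists, the same method gives $\widetilde O(SA(H+A\delta H^2)\varepsilon^{-2})$ for S-rectangular total-variation, $\chi^2$ and support-preserving divergence balls, with a matching lower bound. Both results follow from one oracle inequality for randomized policies that is uniform in the discount factor.

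## 1 Introduction

Distributionally robust reinforcement learning (DR-RL) seeks policies that perform well when the deployed dynamics differ from those of the simulator. An adversary perturbs the nominal kernel within a radius $\delta$ (Iyengar, 2005). Under SA-rectangularity, each state-action pair has its own budget. Under S-rectangularity, the actions at a state share a budget, and good policies may have to randomize (Wiesemann et al., 2013).

For the average-reward criterion, the finite-sample theory has advanced by weakening its assumptions on the chain structure. Lu, Chen and Si (2026) reach weakly communicating models and cover both structures, using $\widetilde O(SAp_\wedge^{-2}H^2\varepsilon^{-2})$ samples. For divergence balls, they need the radius to be too small to delete any transition. They also show that $H$ can be as large as $p_\wedge^{-(S-1)}$.

This leaves two questions. Can a general robust average-reward MDP be learned, at any radius, without paying for its time scale? And when the span is moderate, what is the right rate under S-rectangularity? Our contributions are as follows.

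- **A horizon-free oracle inequality.** With $n$ samples per pair, the learned policy does as well as the best policy facing a slightly stronger adversary. That adversary may first move each nominal row by $O(\sqrt{\log(SA)/n})$ in a Hellinger-type metric (Theorem 1). Neither a support size nor a discount factor enters this distance.
- **Learning without structural assumptions.** For every finite MDP and divergence radius, $\widetilde O((p_\wedge^{-1}+\delta^{-1})\varepsilon^{-2})$ samples per pair suffice, up to a relative slack $\varepsilon$ in the radius (Theorem 2). Theorem 4(a) gives the lower bound. The slack cannot be removed (Proposition 2).
- **The span-based rate under S-rectangularity.** We improve the factor $p_\wedge^{-2}H^2$ in all eight configurations of Lu et al. (Theorem 3). For S-rectangular divergence and total-variation balls in their range of radii, it becomes at most $H+A\delta H^2$. This is tight, including the factor $A$ (Theorem 4(b)).

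Section 2 reviews related work, Section 3 sets up the problem, and Section 4 states the results. The proofs are in the appendices.

## 2 Literature Review

**Average-reward RL.** Zurek and Chen (2024) obtain the optimal span-based rate for ordinary MDPs. They also show that multichain models require an additional transient-time parameter. Leave-one-out analysis of empirical MDPs is due to Agarwal et al. (2020). Zurek and Chen (2026) remove its covering net, and with it the logarithm of the horizon, by bracketing a monotone scalar Bellman residual.

We use the same monotonicity. Our additional difficulty is that the learned action distribution ranges over a continuum, an obstacle also met in Markov games (Zhang et al., 2020). The new ingredient that handles it is the one-state relaxation in Algorithm 1.

**Distributionally robust average-reward RL.** Structural results are given by Grand-Clément et al. (2023), Wang and Si (2025), and Wang and Atia (2026). The first of these shows that S-rectangular models may require history-dependent policies. Table 1 lists the closest sample bounds. To our knowledge, no earlier bound for divergence balls allows a state-dependent optimal gain. Even with discounting, the S-rectangular divergence bounds we know are superlinear in $S$ (Yang et al., 2022) or depend on $p_\wedge^{-1}$ (Li et al., 2025).

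**Table 1.** Samples per pair, multiplied by $\varepsilon^2$, up to logarithms. Here $\zeta=1$ under SA-rectangularity and $\zeta=A$ under S-rectangularity.

| Structure | Uncertainty | Bound | Assumption | Origin |
|---|---|---|---|---|
| SA | KL, $f_k$ | $t_{\rm mix}^2/p_\wedge$ | Uniformly ergodic | Chen et al. (2025) |
| SA | TV | $H+\delta H^2$ | Unichain | Yang et al. (2026) |
| SA, S | KL, $f_k$, TV, Wasserstein | $H^2/p_\wedge^2$ | For KL and $f_k$: weak communication, small radius | Lu et al. (2026) |
| SA, S | KL, $f_k$, TV, Wasserstein | $H+\Psi H^2$; $\Psi\le\zeta\delta$ for TV and $\chi^2$ | Constant-gain Bellman solution | Theorem 3 |
| SA, S | KL, $f_k$ | $1/p_\wedge+1/\delta$, with radius slack | None | Theorem 2 |

## 3 Preliminaries and Problem Formulation

### 3.1 Markov Decision Process

The state and action spaces $\mathcal S,\mathcal A$ have sizes $S\ge2$ and $A$. The reward $r(s,a,s')\in[0,1]$ is known. The nominal kernel $P$ has rows $p_{s,a}\in\Delta(\mathcal S)$, and $p_\wedge$ is its smallest positive entry. Write $p_s=(p_{s,a})_a$ and $p[y]=\sum_xp(x)y(x)$. The learner draws $n\ge2$ independent samples from every row and forms the empirical rows $\widehat p_{s,a}$.

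### 3.2 Robust MDPs and Rectangularity

We use two kinds of row cost $D(q,p)$.

- **Divergences.** For $k\ge1$, let $f$ satisfy $f''(t)=t^{k-2}$ and $f(1)=f'(1)=0$. Set $D(q,p)=p[f(q/p)]$ if $q\ll p$, and $D(q,p)=\infty$ otherwise. This is KL for $k=1$, the $f_k$ divergence for $k>1$, and half of $\chi^2$ for $k=2$.
- **Transport costs.** Here $D=W_\ell^\ell$. The unit cost $\kappa(x,x')$ is the $\ell$-th power of a metric, and $\kappa_\wedge=\min_{x\ne x'}\kappa(x,x')$. The discrete metric gives total variation (TV).

Constants $c,C>0$ depend only on $k$ and may change between lines. We have $f(0)=1/k$ and
$$f(t)\ge c\min\{(t-1)^2,|t-1|\}.\tag{3.1}$$

A tuple $q_s$ is *admissible* for $p_s$ if
$$\max_aD(q_{s,a},p_{s,a})\le\delta\quad\text{(SA)},\qquad \frac1A\sum_aD(q_{s,a},p_{s,a})\le\delta\quad\text{(S)}.$$
The most that can be spent on one row is $\rho:=\zeta\delta$.

### 3.3 Long-Run Structure: Gain and Bias Span

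Both players may use the history. The robust gain of a policy $\pi$ is
$$g^\pi_\delta(s)=\inf_{\mathbf Q}\limsup_{T\to\infty}\frac1T\operatorname E^\pi_{\mathbf Q}\Big[\sum_{t<T}r(s_t,a_t,s_{t+1})\,\Big|\,s_0=s\Big],$$
where $\mathbf Q$ ranges over admissible adversaries. The optimal gain $g^*_\delta(s)=\sup_\pi g_\delta^\pi(s)$ may depend on $s$, and it is nonincreasing in $\delta$.

Only Theorems 3 and 4(b) involve the constant-gain Bellman equation
$$u(s)+g=\max_{\phi\in\Delta(\mathcal A)}\ \min_{q_s\text{ admissible}}\ \sum_a\phi(a)\,q_{s,a}[r(s,a,\cdot)+u].\tag{3.2}$$
If it has a solution, then $g^*_\delta\equiv g$. For transport costs it always has one (Wang and Si, 2025; Lu et al., 2026, Proposition 2).

## 4 Structural Properties and Learning Guarantees

### 4.1 Enlarged Uncertainty Sets and Vanishing Discount

Let $\vartheta(x)=\arcsin\sqrt x$, and define the metric
$$d(p,p')=\max_{E\subseteq\mathcal S}|\vartheta(p(E))-\vartheta(p'(E))|.$$
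In *free mode*, $B_b(p)$ is the $d$-ball of radius $b$ around $p$. In *support mode*, we also require $p'\ll p$. In both modes the ball is a polytope.

Let $\mathcal Q_b(p_s)$ be the compact convex set of tuples that are admissible for some $p'_s\in\prod_aB_b(p_{s,a})$. For a payoff $z=(z_a)_a\in\mathbb R^{\mathcal A\times\mathcal S}$, put
$$G_b(p_s,\phi,z)=\min_{q_s\in\mathcal Q_b(p_s)}\sum_a\phi(a)q_{s,a}[z_a],\qquad G_b(p_s,z)=\max_\phi G_b(p_s,\phi,z).$$
These maps are monotone in $z$ and commute with adding constants.

For discount factor $1-\lambda$, write $z_s(w)=\lambda r(s,\cdot,\cdot)+(1-\lambda)w$. Let $w_{\lambda,b}\in[0,1]^{\mathcal S}$ be the unique solution of $w(s)=G_b(p_s,z_s(w))$. Thus $w_{\lambda,0}$ is the normalized robust discounted value.

*Definable* will mean definable, with parameters, in the real exponential field. This structure is o-minimal (Wilkie, 1996). Hence a definable real function of $\lambda$ is $C^1$ and monotone on some interval $(0,\lambda_0]$. If it takes finitely many values, it is constant on such an interval (van den Dries, 1998). The map $\lambda\mapsto w_{\lambda,b}$ is definable.

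The next statement is the construction of Mertens and Neyman (1981), as applied to definable games by Bolte et al. (2015). Appendix A proves the form that we need.

**Proposition 1.** *Let $w:(0,\lambda_0]\to[0,1]^{\mathcal S}$ be definable, with limit $w_0$ at zero, and let $\xi\in(0,1/9]$. There is a rule that depends only on $w$ and $\xi$, chooses $\lambda_t\in(0,\lambda_0]$ from past states and rewards, and has the following property. Suppose a process with rewards $R_t\in[0,1]$ satisfies*
$$\operatorname E[\lambda_tR_t+(1-\lambda_t)w_{\lambda_t}(s_{t+1})\mid\mathcal F_t]\ge w_{\lambda_t}(s_t).$$
*Then $\liminf_T T^{-1}\sum_{t<T}\operatorname ER_t\ge w_0(s_0)-11\xi$.*

Set $g^*_{\delta,b}=\lim_{\lambda\downarrow0}w_{\lambda,b}$. Proposition 1 applies to the controller with $w_{\lambda,0}$. By the minimax theorem, it also applies to the adversary with $1-w_{\lambda,0}$ and $1-R_t$. Therefore $g^*_{\delta,0}=g^*_\delta$.

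### 4.2 Robust Average-Reward Learning

Fix $\beta\in(0,1)$ and set
$$L=\log(5S^6A/\beta),\qquad \alpha=2\sqrt{L/n}.$$

> **Algorithm 1 (Pessimistic planning with one-state relaxation).**
>
> **Input:** the samples, $\delta$, $\beta$, a mode, and $\lambda\in(0,1)$.
>
> 1. Solve $\widehat w_\lambda(s)=G_{3\alpha}(\widehat p_s,z_s(\widehat w_\lambda))$ for all $s$.
> 2. For each $s$, solve the same system with $G_\alpha$ in place of $G_{3\alpha}$ *at state $s$ only*. Call the solution $\widehat w^{(s)}_\lambda$.
> 3. Let $\widehat\pi_\lambda(s)$ maximize $G_\alpha(\widehat p_s,\cdot,z_s(\widehat w_\lambda^{(s)}))$. Under SA-rectangularity, take the first maximizing action.
>
> **Return** $\widehat\pi_\lambda$ and $\widehat w_\lambda$.
>
> **Vanishing-discount version.** Return $\widehat g=\lim_{\lambda\downarrow0}\widehat w_\lambda$ and the policy $\widehat\pi_0$ that plays $\widehat\pi_{\lambda_t}$ at time $t$. Here $\lambda_t$ is given by Proposition 1 for $\widehat w$, with $11\xi=1/n$ and $\lambda_0$ from Theorem 1(b).

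**Theorem 1.** *Consider any finite MDP, any $\delta>0$, any of the costs above, and either rectangularity. In support mode, assume $n\ge L/p_\wedge$.*

*(a) For each $\lambda\in(0,1)$, with probability at least $1-\beta$,*
$$w_{\lambda,5\alpha}(s)\le\widehat w_\lambda(s)\le G_0\big(p_s,\widehat\pi_\lambda(s),z_s(\widehat w_\lambda)\big)\qquad\text{for all }s.\tag{4.1}$$
*In particular, the true normalized robust value of $\widehat\pi_\lambda$ is at least $\widehat w_\lambda$.*

*(b) There is $\lambda_0>0$, independent of $P$ and of the samples, such that with probability at least $1-\beta$, (4.1) holds for all $\lambda\le\lambda_0$. On this event,*
$$g^*_{\delta,5\alpha}\le\widehat g\le g^*_\delta,\qquad g^{\widehat\pi_0}_\delta\ge\widehat g-1/n.$$
*Under SA-rectangularity, $\widehat\pi_0$ is stationary and deterministic.*

Theorem 1 reduces learning to a deterministic question: how much does the enlargement $5\alpha$ cost? For divergence balls, it costs no more than a small increase of the radius. This gives our main result.

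**Theorem 2.** *Consider any finite MDP, a KL or $f_k$ ball of any radius $\delta>0$, and either rectangularity. Use support mode, and suppose that*
$$\eta(\delta):=C\sqrt{\frac Ln\Big(\frac1{p_\wedge}+\frac{\log n}\delta\Big)}\le1.$$
*With probability at least $1-\beta$, at all states,*
$$g^*_{(1+\eta(\delta))\delta}\le\widehat g\le g^*_\delta,\qquad g_\delta^{\widehat\pi_0}\ge g^*_{(1+\eta(\delta))\delta}-\frac1n.\tag{4.2}$$
*Consequently, for every state $s$ and every $\delta_0>0$,*
$$\frac1{\delta_0}\int_{\delta_0}^{2\delta_0}\operatorname E\big[g^*_\delta(s)-g_\delta^{\widehat\pi_0}(s)\big]\,d\delta\le2\eta(\delta_0)+\beta+\frac1n.\tag{4.3}$$

In (4.3), the algorithm is run and evaluated at the same radius $\delta$. Integrals of risks are understood as upper integrals.

*Remark.* The map $\delta\mapsto g^*_\delta(s)$ is definable, so it is differentiable outside a finite set. At every other radius, (4.2) bounds the suboptimality by $\eta(\delta)(\delta|\partial_\delta g^*_\delta(s)|+o(1))$ as $n\to\infty$. The coefficient $\delta|\partial_\delta g_\delta^*(s)|$ takes the place of the bias span. On every instance, its integral against $d\delta/\delta$ is at most one.

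When a bias function exists, the same algorithm gives a stationary policy and needs no slack.

**Theorem 3.** *Suppose (3.2) has a solution with $\operatorname{Span}(u)\le H$, where $H\ge1$. Run Algorithm 1 with $\lambda=1/n$. Under either rectangularity, with probability at least $1-\beta$,*
$$g^*_\delta\ge g_\delta^{\widehat\pi_{1/n}}\ge\min_s\widehat w_{1/n}(s)\ge g^*_\delta-C\sqrt{\frac{(H+\Psi H^2)L\log n}{n}},$$
*where*
$$\Psi=\begin{cases}\min\{1,\rho/\kappa_\wedge\},&\text{TV or Wasserstein, free mode},\\ \rho,&f_k\text{ with }k\ge2,\text{ free mode},\\ \rho+\rho^2/p_\wedge,&\text{KL or any }f_k,\text{ support mode, }n\ge CL/p_\wedge.\end{cases}$$

The algorithm knows neither $H$ nor $p_\wedge$. In the range $\rho=O(p_\wedge)$ studied by Lu et al., the last case also gives $\Psi=O(\zeta\delta)$. For SA-rectangular TV, Theorem 3 recovers the rate $H+\delta H^2$ of Yang et al. (2026) without their unichain assumption.

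### 4.3 Lower Bounds

The lower bounds concern learners with $n$ samples per pair. They hold under either rectangularity, for $A\ge2$. Write $\ell_p=\log(e/p)$.

**Theorem 4.**

*(a) Consider KL or $f_k$ balls. Let $p\le c$, $\zeta\delta_0\le c$, and $S\ge C\ell_p(1+\sqrt{p/(\zeta\delta_0)})$. For every learner, even one that returns history-dependent policies, there are an instance with $p_\wedge\ge p$ and a state at which the averaged risk in (4.3) is at least*
$$\frac c{\ell_p^2}\min\Big\{1,\sqrt{\frac1n\Big(\frac1p+\frac1{\zeta\delta_0}\Big)}\Big\}.$$

*(b) Consider KL, $f_k$ or TV balls. Let $\zeta\delta\le c$, $H\ge C$ and $S\ge C\log H$. For TV, also assume $H\le1/\delta$. For every learner that returns a stationary policy, there is a weakly communicating instance, with a solution of (3.2) of span at most $H$, on which the expected suboptimality is at least*
$$c\min\Big\{1,\frac1{\log H}\sqrt{\frac{H+\zeta\delta H^2}n}\Big\}.$$
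*For divergences, the instance has $p_\wedge\ge c\zeta\delta$, and no admissible kernel deletes a transition.*

In these ranges, (4.3) is optimal up to logarithms under SA-rectangularity. It is also optimal under S-rectangularity when $\delta_0\ge p$. For smaller S-rectangular radii, a gap of at most a factor $A$ in $n$ remains. Part (b) covers Wasserstein balls only through the discrete metric.

The last result shows what happens if one insists on a single radius and has no span bound. Let $x_\delta$ be the largest probability that the adversary can delete, defined by $D(\mathrm{Ber}(0),\mathrm{Ber}(x_\delta))=\rho$.

**Proposition 2.** *Consider KL or $f_k$ balls.*

*(a) If $\rho\le p_\wedge/(2k)$, then on any finite MDP, in support mode, $g^*_\delta-g_\delta^{\widehat\pi_0}\le CS\sqrt{L/(np_\wedge)}$ with probability at least $1-\beta$.*

*(b) Let $p,\rho\le c$ and $S\ge C\ell_p$. The minimax expected suboptimality over instances with $p_\wedge\ge p$ is at least $c\ell_p^{-2}\min\{1,S/\sqrt{np}\}$.*

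*(c) If in addition $p\le x_\delta$, it is at least $1/2$ for every $n$.*

Part (a) adapts the relative-perturbation bound of Solan (2003), which Křetínský et al. (2018) used to learn ordinary MDPs. It replaces the exponential explicit bound of Lu et al. by a polynomial one.

All of these results are statistical. Theorem 3 requires $S+1$ discounted planning problems. We claim no running-time bound for the vanishing-discount version.

## Appendix A. Basic Properties

**Proof of Proposition 1.** Near zero, each coordinate of $w$ is $C^1$, monotone and bounded. So $\psi(\lambda)=1+\|w'_\lambda\|_\infty$ is integrable there. Choose $\bar\lambda\le\lambda_0$ in this range with $\int_0^{\bar\lambda}\psi\le\xi^2$.

Let $\lambda(x)$, $x\ge0$, solve $\lambda'=-\xi\lambda/\psi(\lambda)$ with $\lambda(0)=\bar\lambda$. Then
$$|(\log\lambda)'|\le\xi,\qquad\Big\|\frac d{dx}w_{\lambda(x)}\Big\|_\infty\le\xi\lambda(x),\qquad\Phi(x):=\int_x^\infty\lambda=\frac1\xi\int_0^{\lambda(x)}\psi\le\xi.$$
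The rule is $x_0=0$, $\lambda_t=\lambda(x_t)$, and
$$x_{t+1}=\big(x_t+R_t-w_{\lambda_t}(s_{t+1})+9\xi\big)_+.$$
Since $|x_{t+1}-x_t|\le2$ and $e^{2\xi}\le5/4$,
$$\|w_{\lambda_{t+1}}-w_{\lambda_t}\|_\infty\le3\xi\lambda_t,\qquad\Phi(x_t)-\Phi(x_{t+1})\ge\lambda_t(x_{t+1}-x_t)-5\xi\lambda_t.$$
By the hypothesis, the bounded process $Y_t=w_{\lambda_t}(s_t)-\Phi(x_t)$ therefore satisfies $\operatorname E[Y_{t+1}-Y_t\mid\mathcal F_t]\ge\xi\lambda_t$.

This has two consequences. First, $\operatorname E\sum_t\lambda_t<\infty$, so the expected number of times with $x_t=0$ is finite. Second, $\operatorname Ew_{\lambda_t}(s_{t+1})\ge Y_0-\xi^2\ge w_0(s_0)-2\xi$. Finally,
$$R_t\ge x_{t+1}-x_t+w_{\lambda_t}(s_{t+1})-9\xi-\mathbf 1\{x_{t+1}=0\}.$$
Summing and taking expectations proves the claim. ∎

## Appendix B. The Empirical Robust MDP

A *lower set* of $y\in\mathbb R^{\mathcal S}$ is an initial segment of the states sorted by increasing $y$, with ties broken by index. For a divergence, let $\mathcal E(y)$ be the family of lower sets of $y$. For a transport cost, let it contain the lower sets of all the functions
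$$y^\nu(x)=\min_{x'}\{y(x')+\nu\kappa(x,x')\},\qquad\nu\ge0.$$
The $S^2$ affine functions of $\nu$ appearing here cross at no more than $\binom{S^2}2$ points. So at most $S^4$ orderings occur, and $|\mathcal E(y)|\le S^5$.

**Lemma 1.** *Let $p_s,\tilde p_s$ be tuples of rows, with equal supports in support mode. Suppose that*
$$|\vartheta(p_{s,a}(E))-\vartheta(\tilde p_{s,a}(E))|\le\alpha\qquad\text{for all }a\text{ and }E\in\mathcal E(z_a).$$
*Then $G_{b+\alpha}(\tilde p_s,\phi,z)\le G_b(p_s,\phi,z)$ for all $b\ge0$ and all $\phi$.*

**Proof.** *Step 1: a stochastically smallest row.* Fix $a$, drop the indices, and fix one of the orderings that define $\mathcal E(z_a)$. In support mode, restrict attention to the common support. List the states as $x_1,x_2,\dots$, and let $E_j=\{x_1,\dots,x_j\}$.

The function
$$\omega(x)=\sin^2\big(\min\{\vartheta(x)+b+\alpha,\pi/2\}\big)$$
is nondecreasing. It is also concave, because until it reaches its maximum it is an affine function plus a nonnegative multiple of $\sqrt{x(1-x)}$. Put $F(E)=\omega(\tilde p(E))$ for $E\ne\emptyset$, and $F(\emptyset)=0$. Define the usual greedy probability vector $p^\downarrow(x_j)=F(E_j)-F(E_{j-1})$.

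For $x_j\in E$, concavity gives $p^\downarrow(x_j)\le F(E\cap E_j)-F(E\cap E_{j-1})$. Summing yields $p^\downarrow(E)\le F(E)$ for every $E$. Applying this also to complements shows that $p^\downarrow\in B_{b+\alpha}(\tilde p)$.

By the hypothesis, every $p'\in B_b(p)$ has $p'(E_j)\le F(E_j)=p^\downarrow(E_j)$ for all $j$. The quantile coupling then gives a Markov kernel $K$ with $p'K=p^\downarrow$ that never moves mass to a later state.

*Step 2: divergences.* Let $q_s$ be admissible for $p'_s\in\prod_aB_b(p_{s,a})$, and take $K_a$ from Step 1. Data processing gives $D(q_{s,a}K_a,p^\downarrow_a)\le D(q_{s,a},p'_{s,a})$. Hence $(q_{s,a}K_a)_a\in\mathcal Q_{b+\alpha}(\tilde p_s)$. Its payoff is no larger than that of $q_s$ for every action.

*Step 3: transport costs.* Linear programming duality and Sion's minimax theorem give
$$G_b(p_s,\phi,z)=\sup_\mu\sum_a\Big(\min_{p'\in B_b(p_{s,a})}p'[y_a]-\mu_a\delta\Big),$$
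where $y_a(x)=\min_{x'}\{\phi(a)z_a(x')+\mu_a\kappa(x,x')\}$. Here $\mu$ ranges over $\mathbb R_+^{\mathcal A}$ under SA-rectangularity, and over its diagonal under S-rectangularity.

Each $y_a$ is zero or a positive multiple of some $z_a^\nu$. By Step 1, no inner minimum increases when $B_b(p_{s,a})$ is replaced by $B_{b+\alpha}(\tilde p_{s,a})$. ∎

**Proof of Theorem 1.** Fix a finite set $\mathcal N\subset\Delta(\mathcal S)$ such that every row $p$ has a rounding $\bar p\in\mathcal N$ with the same support and $d(p,\bar p)\le\alpha/2$. The rounding serves only to make $\lambda_0$ independent of $P$.

*Step 1: a leave-one-state-out curve.* Fix $\lambda$ and $s$. For $t\in\mathbb R$, let $W(t)$ be the unique solution of
$$W(s)=t,\qquad W(x)=G_{3\alpha}(\widehat p_x,z_x(W))\quad(x\ne s).$$
Monotonicity and contraction give $0\le W(t')-W(t)\le t'-t$ for $t'\ge t$. Thus $Z(t):=z_s(W(t))-t$ is continuous, and
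$$Z(t')\le Z(t)-\lambda(t'-t).$$
Each map $t\mapsto G_b(\cdot,Z(t))$ is therefore strictly decreasing and has a unique zero. Define $t_1,\dots,t_4$ by
$$G_\alpha(\widehat p_s,Z(t_1))=G_{2\alpha}(\bar p_s,Z(t_2))=G_{3\alpha}(\widehat p_s,Z(t_3))=G_{4\alpha}(\bar p_s,Z(t_4))=0.$$
By uniqueness of fixed points, $W(t_1)=\widehat w^{(s)}_\lambda$ and $W(t_3)=\widehat w_\lambda$. The payoffs $Z(t_2)$ and $Z(t_4)$ do not depend on the samples drawn at $s$.

*Step 2: concentration.* KL dominates the Rényi divergence of order $1/2$. For Bernoulli laws this gives
$$\mathrm{kl}(x,y)\ge-2\log\cos(\vartheta(x)-\vartheta(y))\ge(\vartheta(x)-\vartheta(y))^2.$$
By Chernoff's bound, for a fixed set $E$ the inequality
$$|\vartheta(\widehat p_{s,a}(E))-\vartheta(p_{s,a}(E))|\le\alpha/2\tag{B.1}$$
fails with probability at most $2e^{-L}$.

We require (B.1) for all $s$, $a$ and $E\in\mathcal E(Z_a(t_2))\cup\mathcal E(Z_a(t_4))$. In support mode, we also require every nominal transition to be observed. For each $s$, condition on the samples at the other states. The total failure probability is then at most
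$$4S^6Ae^{-L}+S^2Ae^{-L}\le\beta.$$
On the good event, Lemma 1 applies at $Z(t_2)$ and at $Z(t_4)$ to any two of $p_s,\bar p_s,\widehat p_s$.

*Step 3: ordering the zeros.* At $Z(t_2)$, Lemma 1 gives
$$G_{3\alpha}(\widehat p_s,Z(t_2))\le G_{2\alpha}(\bar p_s,Z(t_2))=0\le G_\alpha(\widehat p_s,Z(t_2)).$$
At $Z(t_4)$, it gives $0\le G_{3\alpha}(\widehat p_s,Z(t_4))$. Hence
$$t_4\le t_3\le t_2\le t_1.$$
Let $\phi=\widehat\pi_\lambda(s)$. Since $Z$ is decreasing and Lemma 1 is uniform in $\phi$,
$$0=G_\alpha(\widehat p_s,\phi,Z(t_1))\le G_\alpha(\widehat p_s,\phi,Z(t_2))\le G_0(p_s,\phi,Z(t_2))\le G_0(p_s,\phi,Z(t_3)).$$
This is the right inequality in (4.1). Iterating the true fixed-policy operator shows that the robust value of $\widehat\pi_\lambda$ is at least $\widehat w_\lambda$.

Next, $B_{4\alpha}(\bar p_{s,a})\subseteq B_{5\alpha}(p_{s,a})$ and $t_3\ge t_4$. So
$$G_{5\alpha}(p_s,Z(t_3))\le G_{4\alpha}(\bar p_s,Z(t_3))\le0.$$
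This holds at every $s$, so $\widehat w_\lambda$ is a supersolution of the equation for $w_{\lambda,5\alpha}$. This proves (a).

*Step 4: all small $\lambda$ at once.* Fix $s$, the samples at the other states, and $\bar p_s\in\mathcal N^{\mathcal A}$. The families $\mathcal E(Z_a(t_2))$ and $\mathcal E(Z_a(t_4))$ are definable functions of $\lambda$ with finitely many values. They are therefore constant near zero.

There are finitely many choices of state, samples and $\bar p_s$. So one $\lambda_0$, independent of $P$, works for all of them. The good event of Step 2 is then the same event for every $\lambda\le\lambda_0$. Under SA-rectangularity, the same argument lets us shrink $\lambda_0$ so that $\widehat\pi_\lambda$ is constant on $(0,\lambda_0]$ for every data set.

Letting $\lambda\downarrow0$ in $w_{\lambda,5\alpha}\le\widehat w_\lambda\le w_{\lambda,0}$ gives the bounds on $\widehat g$. The right inequality in (4.1) verifies the hypothesis of Proposition 1 against every admissible adversary. Hence $g_\delta^{\widehat\pi_0}\ge\widehat g-1/n$. ∎

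## Appendix C. Perturbation Bounds and Main Results

We may assume $5\alpha\le1$, since otherwise the claimed bounds are trivial. Put
$$h=C\sqrt{\frac{L\log n}n},\qquad\sigma=C\sqrt{\frac L{np_\wedge}}.$$
In support mode, we may likewise assume that $\sigma$ is smaller than any given constant.

**Lemma 2.** *If $p'\in B_{5\alpha}(p)$, then $\|\sqrt p-\sqrt{p'}\|_2\le h$. In support mode, for a nominal row $p$, we also have $|p'/p-1|\le\sigma$ on the support of $p$.*

The first claim is a reverse data-processing inequality; compare Pensia et al. (2024).

**Proof.** Let $b=5\alpha$. For every $E$, we have $|\sqrt{p(E)}-\sqrt{p'(E)}|\le b$. Singletons give the second claim.

For the first, let $y=(1-\sqrt{p'/p})_+$ on the support of $p$. The set $E=\{y\ge t\}$ satisfies $\sqrt{p'(E)}\le(1-t)\sqrt{p(E)}$, so $p(E)\le b^2/t^2$. Thus
$$p[y^2]\le\int_0^12t\min\{1,b^2/t^2\}\,dt=b^2(1+2\log(1/b)).$$
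Exchange $p$ and $p'$ and add the two bounds. ∎

**Proof of Theorem 2.** Let $p'\in B_{5\alpha}(p)$ and $q\ll p'$. Put $R=p'/p$ and $\Lambda=q/p'$. We use the identities
$$kD(q,p)=q[f'(q/p)],\qquad f'(\Lambda R)=R^{k-1}f'(\Lambda)+f'(R),$$
$$\Lambda f'(\Lambda)=kf(\Lambda)+\Lambda-1,\qquad R^{k-1}=1+(k-1)f'(R).$$
Together they give
$$D(q,p)=p'[R^{k-1}f(\Lambda)]+p'[(\Lambda-1)f'(R)]+D(p',p).$$
By Lemma 2, $|f'(R)|\le C\sigma$. Both $p'[f'(R)^2]$ and $D(p',p)$ are at most $Ch^2$.

Write $\eta=\eta(\delta)$. By (3.1), whenever $|y|\le c\eta$,
$$|(t-1)y|\le\frac\eta4f(t)+\frac{Cy^2}\eta.$$
If the constant in the definition of $\eta$ is large enough, we obtain
$$D(q,p)\le\Big(1+\frac\eta2\Big)D(q,p')+\frac{Ch^2}\eta\le\Big(1+\frac\eta2\Big)D(q,p')+\frac{\eta\delta}2.$$
Take the maximum or the average over actions. Every tuple in $\mathcal Q_{5\alpha}(p_s)$ is then admissible for $p_s$ at radius $(1+\eta)\delta$. So $g^*_{\delta,5\alpha}\ge g^*_{(1+\eta)\delta}$, and Theorem 1(b) gives (4.2).

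For (4.3), we may assume $\eta(\delta_0)\le1$. Let $v=2\eta(\delta_0)\delta_0$. On $[\delta_0,2\delta_0]$, the risk is at most $g^*_\delta(s)-g^*_{\delta+v}(s)+\beta+1/n$. The integral of the difference telescopes, and it is at most $v$ because gains lie in $[0,1]$. ∎

**Lemma 3.** *In each case of Theorem 3, let $p$ be a nominal row, $p'\in B_{5\alpha}(p)$, $D(q',p')\le\rho$, and $\|y\|_\infty\le2H$. There is a row $q$ with $D(q,p)\le D(q',p')$ and*
$$q[y]\le q'[y]+Ch\sqrt{q'[y^2]}+CH(h^2+h\sqrt\Psi).$$

**Proof.** We have $|p-p'|\le2\sqrt{p'}\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2$. By Cauchy–Schwarz,
$$\sum_x|p(x)-p'(x)|\,|y(x)|\le2h\sqrt{p'[y^2]}+2Hh^2.\tag{C.1}$$
Let $v=(1-p/p')_+$ on the support of $p'$. Then $p'[v^2]\le4h^2$.

*Transport costs.* Write $q'=p'K$, where $K$ is an optimal transport kernel. Set $q=(p\wedge p')K+(p-p')_+$. Its cost from $p$ is at most $D(q',p')$, and
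$$q-q'=(p-p')_+-(p'v)K.$$
By Cauchy–Schwarz, the second term contributes at most $2h\sqrt{q'[y^2]}$. The first is bounded by (C.1). There we use $p'[y^2]\le q'[y^2]+4H^2\Psi$, which holds because $d_{\rm TV}(p',q')\le\Psi$.

*Divergences.* Let $\Gamma$ couple $(p'-p)_+$ with $(p-p')_+$. Let $K$ be the kernel that moves mass according to $\Gamma$ and leaves $p\wedge p'$ in place, so that $p'K=p$. Set $q=q'K$. Data processing gives $D(q,p)\le D(q',p')$.

With $\Lambda=q'/p'$, the bound $\Lambda\le2+(\Lambda-2)_+$ gives
$$q[y]-q'[y]=\sum_{x,x'}\Gamma(x,x')\Lambda(x)(y(x')-y(x))\le2\sum|p-p'||y|+4H\,p'[(\Lambda-2)_+v].$$
For the first term, use (C.1) and
$$p'[y^2]\le2q'[y^2]+4H^2p'(\Lambda<1/2)\le2q'[y^2]+CH^2\rho.$$
It remains to bound $p'[(\Lambda-2)_+v]$.

- If $k\ge2$, then $(\Lambda-2)_+^2\le2f(\Lambda)$. Cauchy–Schwarz gives the bound $Ch\sqrt\rho$.
- In support mode, $v\le Ch/\sqrt{p_\wedge}$ and $(\Lambda-2)_+\le Cf(\Lambda)$. This gives the bound $Ch\rho/\sqrt{p_\wedge}$. ∎

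**Proof of Theorem 3.** Normalize $0\le u\le H$. We may assume $h^2H\le1$, since otherwise the bound is trivial.

Fix $s$, let $\phi$ attain the maximum in (3.2), and take any $q'_s\in\mathcal Q_{5\alpha}(p_s)$. Let $\operatorname E'$ denote expectation over $a\sim\phi$ and $x\sim q'_{s,a}$. Put $U=u(x)-u(s)$.

Apply Lemma 3 to each action with $y=r+U$. The resulting tuple is admissible for $p_s$. So (3.2) and Jensen's inequality give
$$g\le\operatorname E'[r+U]+Ch\sqrt{1+\operatorname E'U^2}+CH(h^2+h\sqrt\Psi).$$
Let $\tau=h/\sqrt H\le1/H$ and $e_0=Ch\sqrt{H+\Psi H^2}$. Young's inequality yields
$$g\le\operatorname E'[r+U]+\frac\tau3\operatorname E'U^2+e_0.\tag{C.2}$$

We absorb the second moment by a convex change of the bias. Set $\tilde u=u+\tau u^2\in[0,2H]$ and $\mu=1+2\tau u(s)\in[1,3]$. Then $\tilde u(x)-\tilde u(s)=\mu U+\tau U^2$. Multiply (C.2) by $\mu$ and use $|g-\operatorname E'r|\le1$ to get
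$$\operatorname E'[r+\tilde u(x)]\ge\tilde u(s)+g-e_1,\qquad e_1=3e_0+2\tau H.$$
Since $\tilde u-2H\le0$, the vector $w=g-e_1+\lambda(\tilde u-2H)$ satisfies $w(s)\le G_{5\alpha}(p_s,z_s(w))$ for all $s$. By (4.1) with $\lambda=1/n$,
$$\widehat w_\lambda\ge w_{\lambda,5\alpha}\ge w\ge g-e_1-2H/n\ge g-Ch\sqrt{H+\Psi H^2}.$$

Finally, under $\widehat\pi_\lambda$ and any admissible adversary, (4.1) gives
$$\lambda\operatorname ER_t\ge\operatorname E[\widehat w_\lambda(s_t)-\widehat w_\lambda(s_{t+1})]+\lambda\min_s\widehat w_\lambda(s).$$
Summing over $t$ shows that the gain is at least $\min_s\widehat w_\lambda(s)$. ∎

**Proof of Proposition 2(a).** Take $q'_s\in\mathcal Q_{5\alpha}(p_s)$, with center $p'_s$. For each row, put $\Lambda=q'/p'$, $m=p[\Lambda]$ and $\tilde q=p\Lambda/m$. The identity
$$m^kf(\Lambda/m)=f(\Lambda)-f(m)-f'(m)(\Lambda-m)$$
and Lemma 2 give $D(\tilde q,p)\le m^{-k}p[f(\Lambda)]\le(1+C\sigma)D(q',p')$.

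In particular, $f(\tilde q/p)\le3/(4k)$ in every coordinate. Since $f(0)=1/k$, this implies $\tilde q\ge cp$. By convexity, the rows $q=(1-C\sigma)\tilde q+C\sigma p$ form an admissible tuple. They satisfy $e^{-C\sigma}q'\le q\le e^{C\sigma}q'$.

Let $\pi$ be a stationary policy that is optimal for $w_{\lambda,0}$. Let $Q'$ be its worst stationary kernel in the enlarged sets, and build $Q$ from $Q'$ as above. The normalized value from $s$ under $(\pi,Q)$ is the mean reward under the stationary law of the chain $(1-\lambda)Q_\pi+\lambda\mathbf 1e_s^\top$.

By the Markov chain tree theorem, each stationary probability is a ratio of polynomials in the entries of this matrix. These polynomials have degree $S-1$ and nonnegative coefficients. So the values under $Q$ and $Q'$ differ by a factor of at most $e^{CS\sigma}$. Hence $w_{\lambda,5\alpha}\ge w_{\lambda,0}-CS\sigma$ for every $\lambda$. Theorem 1(b) completes the proof. ∎

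## Appendix D. Lower Bounds

For a divergence, let $y^+(x)$ and $y^-(x)$ be the largest and smallest $y$ with $D(\mathrm{Ber}(y),\mathrm{Ber}(x))\le\rho$. By joint convexity of $D$, the function $y^+$ is concave and $y^-$ is convex in $(x,\rho)$. By (3.1),
$$|y^\pm(x)-x|\le C(\sqrt{\rho x}+\rho).\tag{D.1}$$
Also, $y^-(x)=0$ exactly when $x\le x_\delta$, and $x_\delta\asymp\rho$ for $\rho\le c$.

Suppose that $x$ and $y=y^\pm(x)$ both lie in $(0,1/2]$. Put $t_1=y/x$ and $t_0=(1-y)/(1-x)$. Implicit differentiation gives
$$\frac{dy}{dx}=\frac{\int_{t_0}^{t_1}t^{k-1}dt}{\int_{t_0}^{t_1}t^{k-2}dt}\ge\frac{t_1-t_0}{\log(t_1/t_0)}\ge\frac{\max\{1,y/x\}}{\log(e/\min\{x,y\})}.\tag{D.2}$$
The first inequality holds because the ratio of integrals increases with $k$. The second uses $(1-e^{-v})/v\ge1/(1+v)$.

**Lemma 4.** *Let $p\le c$, $\rho_0=\zeta\delta_0\le c$, $m\in\mathbb N$ and $S\ge Cm\ell_p$. There are a state and a prior on instances with $p_\wedge\ge p$ under which every learner has expected suboptimality at least*
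$$c\,\ell_p^{-1}\min\{1,m/\sqrt{np}\}$$
*at radius $\delta_0$. If $m\le\max\{1,\sqrt{p/\rho_0}\}$, the same prior gives this bound at every radius in $[\delta_0,(1+c/\ell_p)\delta_0]$.*

**Proof.** *Construction.* There are positions $0,\dots,2m$, and the process starts at $m$. The two ends are absorbing. The reward is one at $2m$ and zero elsewhere. A *round* at an interior position $i$ proceeds as follows.

1. The controller moves deterministically to one of two coin states belonging to $i$.
2. At the coin state, action 1 moves to $i-1$ with the coin's probability. Otherwise it enters a corridor of $J$ states.
3. At each corridor state, action 1 advances with probability $x_\circ$ and otherwise returns to $i$. Passing the whole corridor leads to $i+1$.

All other actions at coin and corridor states lead to $0$. Unused states are absorbing. At each position, one coin has probability $p$, and the other, the *wrong* coin, has probability $(1+\Delta)p$. Here
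$$\Delta=\min\{1/m,(8np)^{-1/2}\}.$$
The labels of the wrong coins are independent and uniform.

Let $y_0=y^+(p)$ and $y_1=y^+((1+\Delta)p)$. By (D.1), $y_0\le1/100$. By (D.2) and concavity,
$$\frac{\Delta y_0}{2\ell_p}\le y_1-y_0\le\Delta y_0.$$
With the right coin, the worst-case probabilities of moving down and up are $y_0$ and $y_\uparrow=(1-y_0)y^-(x_\circ)^J$.

On $[1/4,3/4]$, the range of $y^-$ contains $[1/4,1/2]$. So we can choose $x_\circ\in[1/4,3/4]$ and $J\le\log_2(1/p)$ such that $y_\uparrow=y_0$ at radius $\delta_0$.

Now raise the radius by a factor $1+\iota$, where $\iota\le1$. By (D.1) and concavity or convexity in $\rho$, each of $\log y_0$ and $\log y^-(x_\circ)$ changes by at most $C\iota\min\{1,\sqrt{\rho_0/p}\}$. Hence, at all radii in the statement,
$$1\le y_0/y_\uparrow\le e^{1/m}.$$

*The cost of a wrong choice.* Let $V(i)$ be the probability that the walk with step probabilities $y_0,y_\uparrow$, started at $i$, is absorbed at $2m$. Its $2m$ increments are within a factor $e^2$ of one another, so each is at least $1/(15m)$.

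If the controller always picks the right coin and plays action 1, then $V$ of the position is a submartingale against every adversary. Absorption is certain, so $g^*_\delta(m)\ge V(m)$.

Against the learner, let the adversary use the probabilities $y_0$, $y_1$ and $y^-(x_\circ)$. It spends its whole budget on action 1, which is admissible under both structures. We may assume that the learner plays action 1 at coin and corridor states, since any other action ends with gain zero.

Then $V$ of the position is a supermartingale. Each wrong choice lowers its mean by at least $(y_1-y_0)/(15m)$. Let $N$ count the wrong choices in the first $T=\lfloor m^2/(100y_0)\rfloor$ rounds. The expected suboptimality is at least
$$\frac{\Delta y_0}{30m\ell_p}\operatorname EN.\tag{D.3}$$

*Counting wrong choices.* Consider a reference experiment with the same training samples, in which all coins have probability $y_0$ at deployment. The position $X_t$ is then independent of the labels and the samples. Its steps have conditional mean at most $y_0/m$ in absolute value, and second moment at most $2y_0$. Thus
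$$\operatorname E_{\rm ref}(X_T-m)^2\le2(Ty_0/m)^2+4Ty_0\le m^2/10.$$
So the walk survives $T$ rounds with probability at least $9/10$.

The two labelings at a position give sample laws with KL divergence at most $4np\Delta^2\le1/2$. By Pinsker's inequality, any guess of the label errs with probability at least $1/4$. Conditioning on the deployment outcomes gives $\operatorname E_{\rm ref}N\ge T/5$.

It remains to account for learning during deployment. Over $T$ rounds, the KL divergence of the true experiment from the reference experiment is at most
$$T\,\mathrm{kl}(y_1,y_0)\le2Ty_0\Delta^2\le1/50.$$
Their total variation distance is therefore at most $1/10$, and $\operatorname EN\ge T/10$. Now (D.3) is at least $cm\Delta/\ell_p$, as claimed. ∎

**Proof of Theorem 4(a) and Proposition 2(b).** For Theorem 4(a), take $m=\lfloor\max\{1,\sqrt{p/\rho_0}\}\rfloor$ and integrate Lemma 4 over its interval of radii. For Proposition 2(b), take $m=\lfloor S/(C\ell_p)\rfloor$ and $\delta_0=\delta$. ∎

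**Proof of Proposition 2(c).** From the initial state, the controller moves irreversibly to one of two zero-reward states. There, action 1 reaches an absorbing state of reward one with nominal probability $x_\delta$ or $x_\delta+\iota$, in an unknown order. All other transitions from these two states are self-loops.

The optimal robust gains of the two states are $0$ and $1$, respectively. As $\iota\downarrow0$, the total variation distance between the two sample laws tends to zero. So the Bayes risk tends to $1/2$. ∎

**Proof of Theorem 4(b).** *Construction.* Let $M=H/3$ and $\Delta\in(0,1/2]$. There are a hub with reward $1/2$, two coin states with reward $0$, and a block of states with reward $1$. Unused states lead to the hub.

At the hub, the controller moves deterministically to either coin. At a coin, action 1 enters the block with the coin's probability and otherwise returns to the hub. The other actions return to the hub.

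The coin probabilities, in random order, are $x_1$ and $x_0$, defined by
$$y^-(x_1)=1/M,\qquad y^-(x_0)=(1-\Delta)/M.$$
For TV, we use $y^-(x)=(x-\rho)_+$. By (D.1) and (D.2), or directly for TV,
$$c(\rho+1/M)\le x_0\le x_1\le1/8,\qquad x_1-x_0\le\frac\Delta M\log(2eM).$$
Take
$$\Delta=c\min\Big\{1,\frac{\sqrt{(M+\rho M^2)/n}}{\log M}\Big\}.$$
The two sample laws then have KL divergence at most $4n(x_1-x_0)^2/x_0\le1/2$. So the learned policy picks the coin $x_0$ with a probability $\omega$ that satisfies $\operatorname E\omega\ge1/4$.

The block is built to have worst-case expected duration $M$.

- For TV, it is a single state. Every action exits to the hub with nominal probability $1/M-\delta\ge1/(2M)$. The adversary adds $\delta$ to each exit probability.
- For a divergence, it is a ladder of $J=O(\log M)$ states. Action 1 advances with probability $x_\circ\in[1/8,1/2]$ and otherwise returns to the first rung. Passing the last rung, or playing any other action, leads to the hub. The adversary raises $x_\circ$ to $y=y^+(x_\circ)$, which gives duration $\sum_{j=1}^Jy^{-j}$. Since $y$ can be any number in $[1/4,1/2]$, we can make this equal to $M$.

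For divergences, $p_\wedge=x_0>x_\delta$, so no transition can be deleted.

*The learned policy.* Let $Q$ be the admissible kernel that acts in this way in the block and uses $y^-$ at the coins. Define $u=0$ at the hub and at the coin $x_1$, and $u=-\Delta/2$ at the coin $x_0$. In the block, let $u$ be half the remaining expected duration under $Q$ and action 1. At unused states, take reward $1/2$ and $u=0$.

Under $Q$, every action satisfies $r+q[u]\le u+1/2$. The wrong choice at the hub has deficit $\Delta/2$. The mean return time to the hub is at most $3$. Hence the learned policy has gain at most $1/2-\omega\Delta/6$.

*The optimal gain and the span.* For a divergence, the right coin, action 1 and $Q$ form a saddle point at every state. So $(u,1/2)$ solves (3.2), and its span is at most $H$.

For TV, use the right coin, action 1 at the coins, and the uniform action distribution in the block. Relative to $Q$, the adversary can gain only by sending mass at most $\rho$ to the state with $u=-\Delta/2$. Thus
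$$1/2-\rho\Delta/2\le g^*_\delta\le1/2.$$
Let $u^*$ solve (3.2) and vanish at the hub. Evaluating (3.2) at the nominal kernel gives $u^*\le2M$ in the block and $u^*\le2M+1$ everywhere. The minimum of $u^*$ is not attained in the block, because that would force $g^*_\delta\ge1$. Every other state except the hub has an action leading to the hub. This gives $\min u^*+1/2\ge\rho\min u^*$, so $\min u^*\ge-1$. Hence $\operatorname{Span}(u^*)\le2M+2\le H$.

In all cases, the expected suboptimality is at least $\Delta/24-\rho\Delta/2\ge\Delta/48$. ∎
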